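# The Minimax Regret of Signum and Muon under Adaptive Stepsizes and Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the order of the best regret that Signum and Muon can guarantee in online convex optimization, on every compact convex domain and on the whole space. Yu et al. (2026) found a rotated rectangle on which every stepsize and momentum schedule has linear regret. We show that prescribed schedules have linear regret on every such domain with more than one point, from every initialization. We then let the stepsize and the momentum be arbitrary deterministic functions of the observed losses. The minimax regret of Signum becomes $\Theta(T^{1/2})$ on axis-parallel segments and $\Theta(T^{2/3})$ on axis-parallel rectangles, and it remains $\Theta(T)$ on all other compact domains. On $\mathbb R^d$ it is $\Theta(T^{1/2})$, $\Theta(T^{3/4})$ and $\Theta(T)$ for $d=1$, $d=2$ and $d\ge3$. For Muon on matrices with at least two rows and two columns, it is $\Theta(T)$ on all these domains, including spectral-norm balls.

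**Keywords:** Signum, Lion, Muon, momentum, adaptive stepsizes, online convex optimization

## 1. Introduction

Signum (Bernstein et al., 2018), Lion (Chen et al., 2023) and Muon (Jordan et al., 2024) average past gradients and then discard magnitudes. The first two keep the sign of each coordinate, and Muon keeps the polar factor of a matrix. This can prevent convergence on convex Lipschitz functions, as Karimireddy et al. (2019) showed for sign descent. Parshakova et al. (2026) extended the obstruction to Muon, which coincides with Signum on diagonal matrices. Lai et al. (2026) proved that every fixed momentum coefficient fails from almost every initialization, even with adaptive stepsizes. In the online setting, Heilman and Mohanty (2026) obtained linear regret on an interval for fixed momentum and slowly vanishing stepsizes, using periodic losses in the style of Reddi et al. (2018).

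Time-varying momentum is harder to defeat. If $1-\beta_t$ is proportional to a vanishing, nonsummable stepsize, both methods converge asymptotically on a fixed objective under stability and regularity assumptions (Xiao et al., 2023; Lai et al., 2026). The closest lower bound covering all schedules is Theorem 2 of Yu et al. (2026). It gives linear regret on a rotated rectangle, where the sign direction is orthogonal to the side along which progress is needed. That mechanism disappears on a box and on the whole space, and their Open Problem 1 asks which schedules have sublinear regret. We answer the following broader question.

*On which domains can stepsizes and momentum coefficients, even ones chosen after seeing the losses, give sublinear regret, and at what rate?*

For a closed convex set $\mathcal X$, a point $x_0\in\mathcal X$ and $m_0=0$, Signum is

$$m_{t+1}=\beta_tm_t+(1-\beta_t)g_t,\qquad x_{t+1}=\Pi_{\mathcal X}\big(x_t-\eta_t\operatorname{sign}(m_{t+1})\big).\tag{1}$$

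Here $g_t\in\partial\ell_t(x_t)$, $\operatorname{sign}(0)=0$, and $\Pi_{\mathcal X}$ is Euclidean projection. Muon acts on $\mathbb R^{p\times n}$ and replaces the sign by $\operatorname{polar}(M)=UV^\top$, where $M=U\Sigma V^\top$ is a compact singular value decomposition and $\operatorname{polar}(0)=0$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm. Each loss $\ell_t$ is convex and $1$-Lipschitz on the ambient space.

An *adaptive rule* is any deterministic choice of $(\eta_t,\beta_t)\in[0,\infty)\times[0,1]$ as a function of $\mathcal X$, $x_0$, the horizon $T$ and $\ell_0,\dots,\ell_t$. A *prescribed schedule* is a rule that ignores the losses. We measure

$$\operatorname{Regret}_T=\sum_{t=0}^{T-1}\ell_t(x_t)-\min_{y\in\mathcal Y}\sum_{t=0}^{T-1}\ell_t(y),$$

where $\mathcal Y=\mathcal X$ for compact $\mathcal X$, and $\mathcal Y$ is the unit ball around $x_0$ when $\mathcal X$ is the whole space. Let $\mathcal R^{\rm ad}_T$ and $\mathcal R^{\rm pre}_T$ be the infimum of the worst-case regret over adaptive rules and over prescribed schedules. Standing still shows that $\mathcal R^{\rm ad}_T\le\mathcal R^{\rm pre}_T=O(T)$. Constants in asymptotic notation may depend on $\mathcal X$.

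A *box* is a product of compact intervals, some of which may be single points. Its dimension is the number of intervals of positive length. Table 1 lists our results.

Table 1: Minimax regret from any initialization. Compact domains are convex and have more than one point. All lower bounds use linear losses.

| **Method** | **Domain $\mathcal X$** | $\mathcal R^{\rm pre}_T$ | $\mathcal R^{\rm ad}_T$ | **Reference** |
|---|---|---|---|---|
| Signum | box of dimension 1, or $\mathbb R$ | $\Theta(T)$ | $\Theta(T^{1/2})$ | Theorems 1, 5 |
| Signum | box of dimension 2 | $\Theta(T)$ | $\Theta(T^{2/3})$ | Theorem 1 |
| Signum | $\mathbb R^2$ | $\Theta(T)$ | $\Theta(T^{3/4})$ | Theorem 5 |
| Signum | any other compact domain, or $\mathbb R^d$ with $d\ge3$ | $\Theta(T)$ | $\Theta(T)$ | Theorems 1, 5 |
| Muon, $\min(p,n)=1$ | compact, or whole space | $\Theta(T)$ | $\Theta(T^{1/2})$ | Theorem 7 |
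| Muon, $\min(p,n)\ge2$ | compact, or whole space | $\Theta(T)$ | $\Theta(T)$ | Theorem 7 |

On these domains, the table settles the regret part of Open Problem 1 of Yu et al. (2026) for deterministic schedules. The $T^{1/2}$ entries are classical (Zinkevich, 2003; Abernethy et al., 2008) and are included to complete the classification.

## 2. Constrained Problems

Our main theorem replaces the single bad domain of Yu et al. (2026) by a classification of all compact convex domains.

**Theorem 1 (Constrained Signum)** *Let $\mathcal X\subset\mathbb R^d$ be compact and convex with more than one point, and let $x_0\in\mathcal X$. Then Signum has $\mathcal R^{\rm pre}_T=\Theta(T)$ and*

$$\mathcal R^{\rm ad}_T=\begin{cases}\Theta(T^{1/2})&\text{if }\mathcal X\text{ is a box of dimension }1,\\ \Theta(T^{2/3})&\text{if }\mathcal X\text{ is a box of dimension }2,\\ \Theta(T)&\text{otherwise.}\end{cases}$$

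The proof has three ingredients. The first takes the idea behind the rotated rectangle as far as it can go.

**Proposition 2 (Domains that are not boxes)** *If the compact convex set $\mathcal X$ is not a box, then $\mathcal R^{\rm ad}_T=\Omega(T)$ for every $x_0$. Moreover, there are one initialization and one repeated linear loss for which every rule has linear regret.*

All gradients in an open orthant produce the same direction, but only on a box does every orthant have a common minimizer. The proof is in Appendix A.

On a box, one long step solves a repeated linear loss, so a different obstruction is needed. The one we give also covers Lion, which we write as

$$\begin{gathered}d_t=\beta_{1,t}m_t+(1-\beta_{1,t})g_t,\qquad x_{t+1}=\Pi_{\mathcal X}\big(x_t-\eta_t\operatorname{sign}(d_t)\big),\\ m_{t+1}=\beta_{2,t}m_t+(1-\beta_{2,t})g_t.\end{gathered}\tag{2}$$

A rule for Lion chooses $\eta_t\ge0$ and $\beta_{1,t},\beta_{2,t}\in[0,1]$. Signum is the case $\beta_{1,t}=\beta_{2,t}$. For later use, the next statement allows nonzero initial momentum.

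**Proposition 3 (Three-coordinate cycle)** *Let $\mathcal X\subseteq\mathbb R^3$ be a product of closed intervals, bounded or not, that contains $y+[-r,r]^3$ with $r>0$. Suppose that $|x_{0,1}-y_1|\ge r$ and that $m_{0,j}(x_{0,j}-y_j)\le0$ for all $j$. For every adaptive rule for Signum or Lion, there are linear losses with $\|g_t\|_1=1$ and*

$$\langle g_t,x_t-y\rangle\ge r/4\qquad\text{for every }t.$$

The losses charge one coordinate at a time. Tiny gradient entries hold the signs of the other two, so correcting the charged coordinate pushes both of them away from $y$. On $[-1,1]^d$ with $d\ge3$, this gives $\mathcal R^{\rm ad}_T\ge T/8$.

Proposition 3 also defeats prescribed schedules in dimension one. Under such a schedule the three coordinates evolve independently, so one of them carries a third of the regret. Hence $\mathcal R^{\rm pre}_T\ge T/24$ on $[-1,1]$, with no assumption on $\eta_t$ or $\beta_t$. The details are in Appendices A and C.

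**Proposition 4 (Rectangles)** *Let $\mathcal X$ be a box of dimension $2$ with diameter $D$ and shorter side of length $2r$. For every $x_0\in\mathcal X$ and $T\ge8$,*

$$\frac{r}{128}\,T^{2/3}\le\mathcal R^{\rm ad}_T\le13D\,T^{2/3}.$$

With two coordinates, a correction transfers error to the other coordinate without amplifying it. By stopping each correction slightly early, the learner can spiral toward a reference point that runs online gradient descent. Comparison with such a virtual sequence is familiar from error feedback (Karimireddy et al., 2019). Here the update remains exactly (1), and the reference only determines $\eta_t$ and $\beta_t$. The lower bound shows that the cost of the spiral is unavoidable. Both bounds are proved in Appendix B.

## 3. Unconstrained Problems

The three-coordinate cycle does not rely on projection. In the plane, however, the boundary was limiting the radius of the spiral, and removing it changes the exponent.

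**Theorem 5 (Unconstrained Signum)** *For Signum on $\mathcal X=\mathbb R^d$, we have $\mathcal R^{\rm pre}_T\ge T/12$. Moreover:*

1. *If $d=1$, then $\mathcal R^{\rm ad}_T=\Theta(T^{1/2})$.*
2. *If $d=2$ and $T\ge8$, then $T^{3/4}/182\le\mathcal R^{\rm ad}_T\le13\,T^{3/4}$.*
3. *If $d\ge3$, then $T/4\le\mathcal R^{\rm ad}_T\le T$.*

Thus, for $d\ge3$, no rule improves on standing still by more than a factor of four. Prescribed schedules with $1-\beta_t=\Theta(\eta_t)$ have linear regret in every dimension. The second coefficient of Lion does not enlarge the set of learnable domains.

**Corollary 6 (Time-varying Lion)** *On the domains of Theorems 1 and 5, Lion has $\mathcal R^{\rm pre}_T=\Theta(T)$. It has $\mathcal R^{\rm ad}_T=o(T)$ on $\mathbb R$, on $\mathbb R^2$ and on boxes of dimension at most $2$. On all the others it has $\mathcal R^{\rm ad}_T=\Theta(T)$.*

Both statements are proved in Appendix C.

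## 4. Muon Beyond Diagonal Matrices

The Muon counterexamples cited in Section 1 use diagonal gradients. That reduction is insufficient here for two reasons. Projection onto a general domain does not preserve diagonal matrices. Also, Proposition 4 shows that an adaptive rule can learn diagonal $2\times2$ problems on the spectral ball $\mathcal B=\{W:\|W\|_{\rm op}\le1\}$. Nevertheless, Muon has no analogue of the learnable rectangle.

**Theorem 7 (Muon)** *Let $\mathcal X\subseteq\mathbb R^{p\times n}$ be the whole space or a compact convex set with more than one point, and let $x_0\in\mathcal X$. Then Muon has $\mathcal R^{\rm pre}_T=\Theta(T)$ and*

$$\mathcal R^{\rm ad}_T=\begin{cases}\Theta(T^{1/2})&\text{if }\min(p,n)=1,\\ \Theta(T)&\text{if }\min(p,n)\ge2.\end{cases}$$

The first step identifies the domains that escape the argument of Proposition 2. By transposition we may assume $p\ge n$.

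**Proposition 8 (Rigidity)** *Let $p\ge n\ge2$, and let $\mathcal X\subset\mathbb R^{p\times n}$ be nonempty, compact and convex. Suppose that for each $U$ with $U^\top U=I$, one point of $\mathcal X$ minimizes $\langle UP,\cdot\rangle$ for all $P\succ0$. Then $\mathcal X=C+r\mathcal B$ for some matrix $C$ and some $r\ge0$.*

The second step treats these domains directly.

**Proposition 9 (Rotating gradients)** *Let $\min(p,n)\ge2$, and let $\mathcal X$ be $C+r\mathcal B$ with $r>0$ or the whole space. In the latter case put $r=1/\sqrt2$. For every $x_0\in\mathcal X$ and every adaptive rule, there are $y\in\mathcal Y$ and linear losses with $\|g_t\|\le1$ such that*

$$\langle g_t,x_t-y\rangle\ge r/150\qquad\text{for every }t.$$

As in Parshakova et al. (2026) and Lai et al. (2026), the learner is prevented from lowering the trace of a $2\times2$ block. Their objectives are tuned to a fixed $\beta$. Our gradients instead rotate their eigenvectors in response to the iterate, so that no choice of momentum coefficients produces a nonzero positive semidefinite momentum. The proofs are in Appendix D.

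## 5. What Remains Open

Our losses generally change with time and depend on the rule. The results therefore do not address the Goldstein stationarity questions of Yu et al. (2026), which concern a fixed objective. We also use the exact polar factor and no weight decay. Two questions are closest to the present classification.

**Open Problem 10 (Randomized rules)** *Determine the minimax expected regret when $\eta_t$ and $\beta_t$ may be random and the losses are fixed before the randomness is drawn.*

**Open Problem 11 (Lion in the plane)** *Can adaptive Lion beat $T^{2/3}$ on a rectangle, or $T^{3/4}$ on $\mathbb R^2$?*

## Appendix A. Proofs of the Linear Lower Bounds for Signum

In all lower bounds, *playing $g_t$* means choosing $\ell_t=\langle g_t,\cdot\rangle$. A deterministic rule makes $(x_t,m_t)$ a function of the earlier losses. We may therefore define $g_t$ in terms of $(x_t,m_t)$ and still obtain a sequence that can be fixed in advance. *Stopping* means playing $0$ in all remaining rounds.

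We prove Proposition 2 in a form that also applies to Muon. For Signum and $U\in\{\pm1\}^d$, let $K_U=\{g:\operatorname{sign}(g)=U\}$. For Muon and $U^\top U=I$, let $K_U=\{UP:P\succ0\}$. In both cases $K_U$ is a convex cone that contains $U$, and every member has sign or polar factor $U$. Call $\mathcal X$ *aligned* if, for every $U$, one point of $\mathcal X$ minimizes $\langle g,\cdot\rangle$ for all $g\in K_U$.

**Lemma 12** *If a compact convex set is not aligned, then both conclusions of Proposition 2 hold for the corresponding method.*

**Proof.** Fix $U$ for which alignment fails. The function

$$\psi(x)=\sup\{\langle g,x-y\rangle:\ g\in K_U,\ \|g\|\le1,\ y\in\mathcal X\}$$

is $1$-Lipschitz and positive on $\mathcal X$. Hence $\psi\ge4\delta$ on $\mathcal X$ for some $\delta>0$. Put $\bar U=U/\|U\|$, and let $F$ be the set of minimizers of $\langle\bar U,\cdot\rangle$ on $\mathcal X$. By compactness there is $\kappa>0$ such that every $x\in\mathcal X$ with $\operatorname{dist}(x,F)\ge\delta$ is suboptimal for this loss by at least $\kappa$.

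As long as all gradients lie in $K_U$, the momentum lies in $K_U\cup\{0\}$. Each step then has the form $x\mapsto\Pi_{\mathcal X}(x-\eta U)$ with $\eta\ge0$. These maps are nonexpansive and fix every point of $F$. Starting in $F$ and repeating a gradient that witnesses $\psi(x_0)>0$ proves the second conclusion.

For an arbitrary $x_0$, let $D=\operatorname{diam}\mathcal X$ and $\alpha=\delta/(2\delta+D)$. Play $\bar U$ until $\operatorname{dist}(x_t,F)<\delta$. If this happens at no time $t<\alpha T$, stop after $\lceil\alpha T\rceil$ rounds. The regret is then at least $\kappa\alpha T$.

Otherwise it happens at some $t_0<\alpha T$. Choose $\bar x\in F$ within distance $\delta$ of $x_{t_0}$. Choose $g\in K_U$ and $y\in\mathcal X$ with $\|g\|\le1$ and $\langle g,\bar x-y\rangle\ge3\delta$, and play $g$ from time $t_0$ on. The iterates stay within $\delta$ of $\bar x$, so the regret against $y$ is at least $2\delta(T-t_0)-Dt_0\ge\delta T$. □

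**Proof of Proposition 2.** Suppose that $\mathcal X$ is aligned for Signum. By continuity, the common minimizer for $K_U$ minimizes $U_ix_i$ over $\mathcal X$ for every $i$. As $U$ varies, these points run through all vertices of the smallest box containing $\mathcal X$. By convexity, $\mathcal X$ equals that box. Lemma 12 therefore applies to every other compact convex set. □

**Proof of Proposition 3.** It suffices to treat (2). Translate so that $y=0$, and put $c=r/4$. We divide time into phases whose active coordinates are $i=1,2,3,1,\dots$, with indices taken modulo $3$. At the start of each phase we will have signs $\sigma\in\{\pm1\}^3$ such that, with $z_j=-\sigma_jx_j$,

$$\sigma_jm_j\ge0\ \ \text{for all }j,\qquad z_i\ge3c,\qquad z_i+z_{i+1}\ge4c,\qquad z_i+z_{i+2}\ge2c.\tag{3}$$

At time $0$, the hypotheses allow signs with $\sigma_jm_j\ge0$ and $z_j=|x_j|$. Thus (3) holds with $i=1$.

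Consider a phase that starts at $t_0$. Let $t_1>t_0$ be the first later time with $z_i\le c$. The phase ends at the first time $t_2\ge t_1$ for which some $\sigma'\in\{\pm1\}$ satisfies

$$\sigma'm_{t_2,i}\ge0,\qquad\sigma'x_{t_2,i}\le c.$$

Either time may be infinite. Such a sign exists whenever $|x_{t,i}|\le c$, so $|x_{t,i}|>c$ for all $t_0\le t<t_2$. In these rounds play

$$g_{t,i}=(1-2\varepsilon_t)\operatorname{sign}(x_{t,i}),\qquad g_{t,j}=\varepsilon_t\sigma_j\quad(j\ne i),$$

with $\varepsilon_t\in(0,1/2)$ small enough that $\langle g_t,x_t\rangle\ge c$. It remains to restore (3) when $t_2$ is finite.

During the phase, $d_t$ and $m_{t+1}$ are convex combinations of $m_{t_0}$ and gradients from this phase. For $j\ne i$ we therefore have $\sigma_jd_{t,j}\ge0$ and $\sigma_jm_{t+1,j}\ge0$. In particular, $z_j$ never decreases.

Suppose that $z_i$ decreases in round $t$. Then $\sigma_id_{t,i}<0$. Since $\sigma_im_{t_0,i}\ge0$, the gradients have positive total weight in $d_t$. Hence $\sigma_jd_{t,j}>0$ for both $j\ne i$, and this round raises $z_j$ to at least $\min\{r,z_j+\eta_t\}$. The stepsizes of such rounds before $t_1$ sum to at least $z_i(t_0)-c$. Consequently,

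$$z_j(t_2)\ge\min\{r,\ z_j(t_0)+z_i(t_0)-c\}\qquad(j\ne i).$$

By (3), $z_{i+1}(t_2)\ge3c$ and $z_{i+2}(t_2)\ge c$. Replacing $\sigma_i$ by $\sigma'$ gives $z_i(t_2)\ge-c$ and $\sigma_im_{t_2,i}\ge0$. So (3) holds at $t_2$ with active coordinate $i+1$. □

## Appendix B. Proofs for Two Coordinates

This appendix proves Proposition 4 and part 2 of Theorem 5. Coordinates in which a box is a single point affect neither the other coordinates of (1) nor the linearized regret. We therefore work in $\mathbb R^2$.

We use the standard bound of Zinkevich (2003). If $y_{k+1}=\Pi_{\mathcal X}(y_k-\gamma G_k)$ and $y\in\mathcal X$, then

$$\sum_k\langle G_k,y_k-y\rangle\le\frac{\|y_0-y\|^2}{2\gamma}+\frac\gamma2\sum_k\|G_k\|^2.\tag{4}$$

**Proof of the upper bounds.** Put $D=1$ when $\mathcal X=\mathbb R^2$. Fix $\gamma>0$ and an integer $1\le B\le T$, and let $\theta=\gamma B$. Split time into blocks of $B$ rounds, the last possibly shorter. The reference $y_t$ starts at $x_0$ and is constant within each block. At the end of a block it takes one projected step of size $\gamma$ against the sum of that block's gradients. With $e_t=x_t-y_t$, convexity and (4) give

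$$\operatorname{Regret}_T\le\frac{D^2}{2\gamma}+\frac{\theta T}2+\sum_{t<T}\langle g_t,e_t\rangle.\tag{5}$$

In round $t$, write $g,m,e$ for $g_t,m_t,e_t$. The rule takes the first applicable action below.

1. *Wait.* If $\langle g,e\rangle\le\theta\|g\|_1$, choose $\beta_t=1$ and $\eta_t=0$.
2. *Contract.* If $\min_i|e_i|\ge\theta$ and some $\beta\in[0,1]$ gives $\operatorname{sign}(\beta m+(1-\beta)g)=\operatorname{sign}(e)$, choose such a $\beta$ and $\eta_t=\theta$.
3. *Slide.* Choose $\beta_t=0$, and choose $\eta_t$ so that $\langle g,x_{t+1}-y_t\rangle=\theta\|g\|_1$.

The stepsize of a slide exists. Indeed, the left side is continuous in $\eta_t$, exceeds $\theta\|g\|_1>0$ at $\eta_t=0$, and is nonpositive for large $\eta_t$ because $y_t\in\mathcal X$.

*Effect of one action.* Let $e'=x_{t+1}-y_t$. A contraction moves both coordinates toward $y_t$ without passing it, so $\|e'\|_1=\|e\|_1-2\theta$. To analyze a slide, define

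$$H(v,e)=\max_i\ \operatorname{sign}(v_i)e_i,\qquad\text{so that}\qquad\langle v,e\rangle\le\|v\|_1H(v,e).$$

After a slide, $H(g,e')\ge\theta$. A coordinate $i$ attaining this maximum has not reached $y_{t,i}$, so it was not clipped by the projection. Thus $|e_i|$ fell by exactly $\eta_t$, while the other coordinate moved by at most $\eta_t$. Hence

$$\|e'\|_1\le\|e\|_1,\qquad\eta_t\le H(g,e)-H(g,e').\tag{6}$$

Only changes of the reference can increase $\|e_t\|_1$, and their total $\ell_1$ length is at most $\sqrt2\gamma T$. Since $e_0=0$, there are at most $\sqrt2\gamma T/(2\theta)\le T/B$ contractions, and

$$E:=\max_{t<T}\|e_t\|_1\le\sqrt2\gamma T.$$

On a rectangle we also have $E\le\sqrt2D$.

*Total length of the slides.* A *run* is a maximal interval of rounds that lies within one block and contains no contraction. There are at most $\lceil T/B\rceil+T/B\le3T/B$ runs. Consider a slide that is not the first in its run. Waiting changes nothing, so its $m$ and $e$ are the gradient and final error of the previous slide. In particular, $\langle m,e\rangle>0$ and $H(m,e)\ge\theta$. We claim that

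$$H(g,e)\le H(m,e).\tag{7}$$

Suppose not. Let $i$ attain $H(m,e)$, and let $j$ attain $H(g,e)$. Then $|e_j|>|e_i|\ge\theta$, so $j\ne i$ and $m_je_j\le0<g_je_j$. Every $v$ on the segment from $m$ to $g$ has $\langle v,e\rangle>0$. At the point where $v_j=0$, this gives $v_ie_i>0$. Slightly closer to $g$, both $v_ie_i$ and $v_je_j$ are positive. The rule would then have contracted, which is a contradiction.

By (6) and (7), the stepsizes of the slides in one run telescope to at most $E$.

*Regret.* The term $\langle g_t,e_t\rangle$ is at most $\sqrt2\theta$ for a wait, $E$ for a contraction, and $\sqrt2(\theta+\eta_t)$ for a slide. Substituting in (5) gives

$$\operatorname{Regret}_T\le\frac{D^2}{2\gamma}+2\gamma BT+\frac{6ET}B.$$

On a rectangle, take $\gamma=DT^{-2/3}$ and $B=\lceil T^{1/3}\rceil$, and use $E\le\sqrt2D$. In the plane, take $\gamma=T^{-3/4}$ and $B=\lceil T^{1/2}\rceil$, and use $E\le\sqrt2\gamma T$. Since $\frac12+4+6\sqrt2<13$, the regret is at most $13DT^{2/3}$ and $13T^{3/4}$, respectively. □

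**Proof of the lower bounds.** For a rectangle, translate and scale so that $r=1$ and $[-1,1]^2\subseteq\mathcal X$. For the plane, translate so that $x_0=0$. In both cases $\mathcal Y$ contains the unit disk. Set

$$(\gamma,\rho)=\begin{cases}(T^{-2/3},\ 1/4)&\text{for a rectangle},\\ (T^{-3/4},\ T^{1/4}/8)&\text{for the plane},\end{cases}\qquad\lambda=\sqrt{\gamma/\rho}.$$

For $T\ge8$ we have $\gamma\le1/4$, $\lambda\le1$ and $\rho\le\gamma T/8$.

Let $y_t=-\gamma\sum_{s<t}g_s$ and $e_t=x_t-y_t$. We stop at the first time $\tau$ with $\|y_\tau\|\ge1/4$, or at $\tau=T$ if this comes earlier. Expanding $\|y_{t+1}\|^2$ gives $\sum_{t<\tau}\langle g_t,y_t\rangle\ge-\|y_\tau\|^2/(2\gamma)$. Comparison with the best point of the unit disk then yields

$$\operatorname{Regret}_T\ge\sum_{t<\tau}\langle g_t,e_t\rangle+\frac{\|y_\tau\|-\|y_\tau\|^2/2}{\gamma}.\tag{8}$$

We always have $\|y_t\|\le1/2$. On a rectangle, every side is therefore at distance at least $2\rho$ from $y_t$.

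*The gradients.* We maintain an active coordinate $i$, the other coordinate $j$, and signs $\sigma_i,\sigma_j$. Writing $a=\sigma_ie_i$ and $b=-\sigma_je_j$, we require at the start of each round that

$$a+b\ge0,\qquad a\ge\lambda\min\{b,\rho\},\tag{9}$$

$$\sigma_jm_j\ge0,\qquad\text{and}\qquad\sigma_jm_j>0\ \text{ whenever }\ \sigma_im_i>0.\tag{10}$$

Initially $m=0$, and we choose the labels and signs so that $a\ge b\ge0$. Condition (9) implies $a\ge0$, and it implies $b=0$ if $a=0$. We can therefore play

$$g_i=(1-\varepsilon)\sigma_i,\qquad g_j=\varepsilon\sigma_j,$$

with $\varepsilon\in(0,1/4]$ chosen in each round so that $\langle g,e\rangle=(1-\varepsilon)a-\varepsilon b\ge a/2$. The new momentum $m'$ satisfies (10), since either $\beta_t=1$ or $\sigma_jm'_j>0$.

Let $a',b'$ be the values of $a,b$ after both $x$ and $y$ have moved. We claim that

$$a'+b'\ge a+b+\gamma/2\qquad\text{or}\qquad b'\ge2\rho.\tag{11}$$

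The move of $y$ adds $\gamma(1-\varepsilon)$ to $a$ and subtracts $\gamma\varepsilon$ from $b$. The move of $x$ cannot decrease $b$. If it decreases $a$, it does so by at most $\eta_t$, and (10) gives $\sigma_jm'_j>0$. In that case it adds $\eta_t$ to $b$, unless coordinate $j$ is clipped, which gives $b'\ge2\rho$. This proves (11).

*Switching coordinates.* If $a'\ge\lambda\min\{b',\rho\}$, we keep the labels and signs. Then (9) follows from (11).

Otherwise we make $j$ active and reverse $\sigma_j$, so the new pair $(a,b)$ is $(b',-a')$. We check the invariants. By (11), either $a'+b'>0$ or $b'\ge2\rho$. Together with $a'<\lambda b'$, each alternative gives

$$b'>0,\qquad b'-a'\ge0,\qquad b'\ge\lambda\min\{-a',\rho\}.$$

This is (9). For (10), note that the new active coordinate has $-\sigma_jm'_j\le0$, so it suffices to show $\sigma_im'_i\ge0$. If instead $\sigma_im'_i<0$, then either coordinate $i$ was clipped and $a'\ge2\rho$, or $a'\ge a+\eta_t$ and $b'\le b+\eta_t$. In both cases $a'\ge\lambda\min\{b',\rho\}$, and we would not have switched.

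*The potential.* Let $a_t,b_t$ be the values at the start of round $t$, and put $\Psi_t=\min\{a_t+b_t,\rho\}\in[0,\rho]$. We have

$$\Psi_{t+1}\ge\min\{\Psi_t+\gamma/2,\rho\}-2\lambda a_{t+1}.\tag{12}$$

Indeed, if $b'\ge2\rho$, then $\Psi_{t+1}=\rho$ with or without a switch. Otherwise the first alternative in (11) holds, and a switch lowers the sum by $2a'\le2\lambda b'=2\lambda a_{t+1}$.

Condition (9) also gives $\Psi_t\le a_t+\min\{b_t,\rho\}\le2a_t/\lambda$. Thus, if $\Psi_t>\rho/2$, then $2\lambda a_t\ge\lambda^2\rho/2=\gamma/2$. If $\Psi_t\le\rho/2$, then $\Psi_t+\gamma/2\le\rho$. In either case, (12) implies

$$\Psi_{t+1}-\Psi_t+2\lambda(a_t+a_{t+1})\ge\gamma/2.$$

If $\tau=T$, summing over $t\le T-2$ gives

$$4\lambda\sum_{t<T}a_t\ge\frac{\gamma(T-1)}2-\rho\ge\frac{\gamma T}8.$$

By (8), the regret is then at least $\gamma T/(64\lambda)=T\sqrt{\gamma\rho}/64$. If $\tau<T$, the sum in (8) is nonnegative and the last term is at least $1/(8\gamma)$. The smaller of these two bounds is at least $T^{2/3}/128$ for a rectangle and at least $T^{3/4}/182$ for the plane. □

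## Appendix C. Proofs of the Classification for Signum and Lion

**Proof of Theorems 1 and 5.** Proposition 2 covers compact domains that are not boxes, for both kinds of rules. Appendix B covers adaptive rules with two coordinates. Three cases remain.

*One coordinate, adaptive rules.* Choose $\beta_t=0$ and $\eta_t=\gamma|g_{t,i}|$, where $i$ is the free coordinate. Then (1) is online gradient descent, and (4) with $\gamma=T^{-1/2}$ gives regret $O(T^{1/2})$.

For the lower bound, let $\mathcal Y$ contain a segment of length $w>0$ with unit direction $A$. Play $\epsilon_tA$ with independent uniform signs $\epsilon_t$. The learner's expected loss is zero. By Khintchine's inequality, its expected regret is at least $\frac w2\mathbb E|\sum_t\epsilon_t|\ge w\sqrt{T/8}$.

*At least three coordinates.* Use gradients supported on three free coordinates, and let the comparator agree with $x_0$ in the others. For a box, choose $r>0$ so that these three sides have length at least $4r$. Let $y_2,y_3$ be the midpoints of their sides. Let $y_1$ be the point of the first side at distance $r$ from an endpoint farthest from $x_{0,1}$. Proposition 3 gives regret at least $rT/4$. On $\mathbb R^d$, use $r=1$ and $y=x_0-(1,0,\dots,0)$.

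*Prescribed schedules.* Let $I$ be a side of the box with positive length, or let $I=\mathbb R$ in the unconstrained case. Run the given schedule on $I^3$, with all three coordinates starting at the corresponding coordinate of $x_0$. Choose $r$ and $y$ as above. Proposition 3 gives a coordinate $j$ with

$$\sum_{t<T}g_{t,j}(x_{t,j}-y_j)\ge rT/12.\tag{13}$$

The schedule ignores the losses, so this coordinate evolves as a function of the slopes $g_{t,j}$ alone. Playing these slopes along $I$ in the original problem reproduces its trajectory and gives regret at least $rT/12$. □

**Proof of Corollary 6.** Signum rules are Lion rules, so the upper bounds carry over. In Lemma 12, the vector $d_t$ also lies in $K_U\cup\{0\}$, so Proposition 2 holds for Lion. Proposition 3 was proved for Lion. The derivation of (13) uses only that the coordinates evolve independently under a prescribed schedule, which is also true of (2). □

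## Appendix D. Proofs for Muon

The first proof uses harmonic analysis in the spirit of the treatment of frame functions by Gleason (1957). Fourier series on a torus suffice here.

**Proof of Proposition 8.** Let $h(G)=\max_{W\in\mathcal X}\langle G,W\rangle$, and put $\varphi(u,v)=h(uv^\top)$ for unit vectors $u,v$. Applying the hypothesis to $-U$ and using continuity gives a point $Z_U\in\mathcal X$ that maximizes $\langle UP,\cdot\rangle$ for all $P\succeq0$. Therefore

$$\varphi(u,v)\ge u^\top Z_Uv,\qquad\text{with equality when }u=Uv.\tag{14}$$

For a singular value decomposition $G=\sum_{i=1}^n\sigma_iu_iv_i^\top$, the choice $U=\sum_iu_iv_i^\top$ gives

$$h(G)=\sum_i\sigma_i\varphi(u_i,v_i).\tag{15}$$

Fix a plane in $\mathbb R^p$ and a plane in $\mathbb R^n$, both through the origin. Parametrize their unit circles by angles as $u(s)$ and $v(t)$, and let $F(s,t)=\varphi(u(s),v(t))$. For every angle $\alpha$ and either sign, there is $U$ with $U^\top U=I$ and $Uv(t)=u(\alpha\pm t)$ for all $t$. By (14), the function $t\mapsto F(\alpha\pm t,t)$ contains only the frequencies $0$ and $\pm2$.

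Substitute $s=\alpha\pm t$ in the integral defining the Fourier coefficient $\widehat F(k,l)$. This shows that the coefficient vanishes unless both $l+k$ and $l-k$ lie in $\{0,\pm2\}$. The surviving pairs are $(0,0)$, $(\pm1,\pm1)$, $(\pm2,0)$ and $(0,\pm2)$. Since $F$ is continuous,

$$F(s,t)=r+Q(u(s),v(t))+\operatorname{Re}\big(ae^{2\mathrm is}+be^{2\mathrm it}\big)$$

for a real number $r$, a bilinear form $Q$ and complex numbers $a,b$.

Take $U$ with $Uv(t)=u(\alpha+t)$. By (14), the smooth function $F(s,t)-u(s)^\top Z_Uv(t)$ is nonnegative and vanishes on the line $s=\alpha+t$. Its derivative $\partial_s-\partial_t$ therefore vanishes on that line. A bilinear term is the sum of a function of $s+t$ and a function of $s-t$, so its contribution to this derivative is constant along the line. Hence

$$\operatorname{Re}\big(2\mathrm i(ae^{2\mathrm i\alpha}-b)e^{2\mathrm it}\big)$$

is constant in $t$. It follows that $ae^{2\mathrm i\alpha}=b$ for every $\alpha$, and so $a=b=0$.

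Thus $\varphi(u,v)+\varphi(-u,v)=2r$ on the chosen pair of circles. Any two pairs $(u,v)$ and $(u',v')$ lie on a common pair of circles, so $r$ does not depend on the planes. Also $r\ge0$, because $2r$ is a width of $\mathcal X$.

Extend $\varphi-r$ to be positively homogeneous of degree one in each argument. The extension is bilinear on every pair of planes, and hence bilinear. Write it as $u^\top Cv$. By (15),

$$h(G)=r\sum_i\sigma_i+\langle C,G\rangle,$$

which is the support function of $C+r\mathcal B$. □

**Proof of Proposition 9.** Muon is equivariant under translations and under left and right orthogonal changes of basis. Rescaling the iterates only rescales the stepsizes and the regret. We may therefore assume one of two settings:

- $\mathcal X=\mathcal B$, and $x_0$ is diagonal with entries in $[0,1]$.
- $\mathcal X$ is the whole space, $x_0=0$, and comparators may have norm $\sqrt2$.

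In each setting we must force a loss gap of $1/150$ in every round.

Our gradients are supported on the upper-left $2\times2$ block and are symmetric there. The iterate then changes only in that block, which stays symmetric. Projection onto $\mathcal B$ clips the eigenvalues of the block to $[-1,1]$. The comparator $y$ equals $-I$ on the block and agrees with $x_0$ elsewhere.

For $a\in\mathbb R$ and $v\in\mathbb R^2$, write

$$[a;v]=\begin{pmatrix}a+v_1&v_2\\ v_2&a-v_1\end{pmatrix}.$$

This matrix has eigenvalues $a\pm\|v\|$, and $\langle[a;v],[b;q]\rangle=2(ab+\langle v,q\rangle)$. If $|a|<\|v\|$, its polar factor is $[0;v/\|v\|]$.

*The invariant.* Write the current iterate as $[a;v]$ and the momentum as $[\mu;S]$. Put $L=1$ on the ball and $L=1+a$ on the whole space. Let $\pi$ be projection onto the closed unit disk, let $u=\pi(v/L)$, and let $J$ be rotation by a right angle. Define

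$$\Phi(S,u)=\frac18\Big(\|S\|-\langle S,u\rangle+\frac12(1-\|u\|)\,|\langle S,Ju\rangle|\Big).$$

Then $0\le\Phi(S,u)\le\|S\|/4$. We maintain

$$a\ge0,\qquad\mu\le\Phi(S,u).\tag{16}$$

Both inequalities hold initially.

*The gradient.* Let $\hat S=S/\|S\|$, or any unit vector if $S=0$. Choose $\sigma\in\{\pm1\}$ with $\sigma\langle\hat S,Ju\rangle\ge0$, and put

$$\xi=\frac18\Big(\hat S-u+\frac\sigma2(1-\|u\|)Ju\Big),\qquad\zeta=v+(1+a)\xi.$$

Then $\|\xi\|\le1/4$, and

$$\langle S,\xi\rangle=\Phi(S,u),\qquad\langle S',\xi\rangle\le\Phi(S',u)\quad\text{for all }S'\in\mathbb R^2.\tag{17}$$

We claim that $\|\zeta\|\ge1/150$. Let $\kappa=(1+a)/(8L)\in[1/8,1/4]$ and $\rho=\|v\|/L$, so that $\|u\|=\min\{\rho,1\}$. We have

$$\frac\zeta L=\Big(\frac vL-\kappa u+\kappa\hat S\Big)+\frac{\kappa\sigma}2(1-\|u\|)Ju.$$

The two summands have nonnegative inner product, by the choice of $\sigma$ and because $v$ is parallel to $u$. Since $L\ge1$,

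$$\|\zeta\|\ge\max\Big\{\big|\rho-\kappa\|u\|-\kappa\big|,\ \frac\kappa2\|u\|(1-\|u\|)\Big\}.$$

The first term is at least $1/64$ when $\rho\le1/8$, and at least $1/8$ when $\rho\ge1/2$. For $1/8\le\rho\le1/2$, the second term is at least $7/1024>1/150$. This proves the claim.

Let $q=\zeta/\|\zeta\|$, and play $g=\frac12[\langle q,\xi\rangle;q]$. Then $\|g\|\le1$ and

$$\langle g,x-y\rangle=(1+a)\langle q,\xi\rangle+\langle q,v\rangle=\|\zeta\|\ge1/150.$$

It remains to show that every choice of $(\eta,\beta)$ preserves (16). Primes denote the new state.

*The momentum update.* We have $S'=\beta S+(1-\beta)q/2$. By (16) and (17),

$$\mu'=\beta\mu+\frac{1-\beta}2\langle q,\xi\rangle\le\langle S',\xi\rangle\le\Phi(S',u)\le\frac{\|S'\|}4.\tag{18}$$

Suppose first that $\mu'\le-\|S'\|$. The momentum is then negative semidefinite, so the step adds a positive semidefinite matrix. Neither ordered eigenvalue decreases, even after clipping. Hence $a'\ge a\ge0$. Moreover, $\mu'\le0\le\Phi(S',u')$, so (16) holds.

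Otherwise (18) gives $|\mu'|<\|S'\|$. With $\omega=S'/\|S'\|$, the unprojected iterate is $[a;\tilde v]$, where $\tilde v=v-\eta\omega$. Clipping is odd and nondecreasing, so it keeps the trace nonnegative, and $a'\ge0$. By (18), it now suffices to prove

$$\Phi(\omega,u')\ge\Phi(\omega,u).\tag{19}$$

*The iterate update.* The function $u\mapsto(1-\|u\|)|\langle\omega,Ju\rangle|$ is $1$-Lipschitz on the unit disk. Indeed, it is Lipschitz, and its gradient has norm at most $\|u\|+(1-\|u\|)$ wherever it exists. Therefore (19) holds for any two points of the disk that satisfy

$$-\langle\omega,u'-u\rangle\ge\tfrac12\|u'-u\|.\tag{20}$$

It follows that $s\mapsto\Phi(\omega,\pi(w-s\omega))$ is nondecreasing for every $w\in\mathbb R^2$. While $w-s\omega$ is in the disk, (20) applies. While it is outside, $8\Phi-1$ is the cosine of the angle between $w-s\omega$ and $-\omega$, which is nondecreasing in $s$. Continuity joins the pieces.

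This proves (19) on the whole space, where $L'=L$. It also proves (19) on the ball when neither or both eigenvalues are clipped, since then $u'=\pi(u-\eta\omega)$.

Because $a\ge0$, the only other possibility is that the upper eigenvalue alone is clipped. In that case $u=v$ and

$$u'=v'=\tilde v-\delta\frac{\tilde v}{\|\tilde v\|},\qquad0<\delta=\frac{a+\|\tilde v\|-1}2\le\frac\eta2,$$

where we used $a+\|v\|\le1$. Thus $-\langle\omega,u'-u\rangle\ge\eta/2$. Nonexpansiveness of the projection gives $\|u'-u\|\le\eta$. So (20) holds, and the induction is complete. □

**Proof of Theorem 7.** Suppose that $\min(p,n)\ge2$. If a compact domain is not aligned, Lemma 12 gives linear regret. If it is aligned, Proposition 8 shows that it is $C+r\mathcal B$, with $r>0$ because it has more than one point. Proposition 9 covers these domains and the whole space.

Now suppose that $\min(p,n)=1$, so that $\operatorname{polar}(g)=g/\|g\|$ for $g\ne0$. The rule $\beta_t=0$, $\eta_t=\gamma\|g_t\|$ is online gradient descent. Bound (4) and the random-sign argument of Appendix C give $\mathcal R^{\rm ad}_T=\Theta(T^{1/2})$. On the whole space, gradients along one axis reduce Muon to one-dimensional Signum, so $\mathcal R^{\rm pre}_T\ge T/12$.

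It remains to treat a prescribed schedule on a compact domain. Choose $u,v\in\mathcal X$ with $\|v-u\|=D=\operatorname{diam}\mathcal X$, and let $A=(v-u)/D$. For $x\in\mathcal X$, the inequality $\|x-v\|\le D$ gives

$$\langle A,x-u\rangle\ge\frac{\|x-u\|^2}{2D}.\tag{21}$$

The symmetric inequality holds at $v$. Hence $\Pi_{\mathcal X}$ acts on the line through $u$ and $v$ by clipping to the segment $[u,v]$.

Play $A$ for $N=\lceil T/100\rceil$ rounds. These steps fix $u$, so $\|x_t-u\|$ is nonincreasing. If $\|x_N-u\|\ge D/100$, stop. By (21), the regret is $\Omega(T)$.

Otherwise, consider an auxiliary run that starts at time $N$ from the state $(u,m_N)$ and receives gradients parallel to $A$. It is one-dimensional Signum on $[0,D]$, started at $0$ with nonnegative momentum. Proposition 3 applies to three copies of this run, with $r=D/2$ and $y=(r,r,r)$. As in (13), there are slopes in $[-1,1]$ that give one copy regret at least $D(T-N)/24$ against the midpoint of $[u,v]$.

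Play these slopes along $A$. The true and auxiliary runs have the same momenta and stepsizes, so nonexpansiveness keeps them within $D/100$ of each other. The total regret against the midpoint is at least

$$\Big(\frac D{24}-\frac D{100}\Big)(T-N)-DN=\Omega(T).\qquad\square$$
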